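# Fair Convergence Times in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair gradient methods for multi-task learning (MTL) divide the loss decrease of a single step among the tasks. We ask how fairly they divide training time. Let $T_i$ be the number of steps that task $i$ needs to reach a given target, when initial gaps are normalized to one and each step has bounded length and conflicts with no task gradient. We propose PaceGrad, which at step $t$ maximizes the sum of the first-order loss decreases of unfinished tasks, each capped at $1/t$.

For linear losses, one run of PaceGrad is within a factor $e$ of the best non-conflicting sequence of steps, simultaneously for every symmetric norm of $(T_1,\dots,T_K)$ and every power mean of order $p\in[0,\infty]$. No non-conflicting method has a smaller simultaneous factor. For smooth, possibly nonconvex losses and small steps, nearly the same bound holds against any profile of task difficulties that is valid along the trajectory.

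We also determine the order of the worst-case ratio of $\alpha$-fair FairGrad on linear losses, with small steps and finished tasks removed from its objective. For $0<p<\infty$, the ratio is bounded if $\alpha<p+1$, is $\Theta(\log K)$ if $\alpha=p+1$, and is polynomial in $K$ otherwise. In particular, minimum potential delay fairness ($\alpha=2$) is exactly where the constant-factor guarantee on total convergence time is lost.

## 1. Introduction

Gradient manipulation methods train one model on several tasks by choosing a compromise among the task gradients. MGDA (Désidéri, 2012; Sener & Koltun, 2018) protects the slowest task, and Nash-MTL (Navon et al., 2022) maximizes the product of the loss decreases. Ban & Ji (2024) unified these choices in FairGrad. They regard a loss decrease as a transmission rate in a network, and maximize an $\alpha$-fair utility of the rates.

This notion of fairness concerns one step, while its motivation concerns the whole run. Ban & Ji interpret $\alpha=2$ as aiming at the smallest overall time to convergence, and they leave open how unequal task difficulties affect convergence. Guarantees of Pareto stationarity cannot settle either point, because a model is Pareto stationary as soon as a single task is minimized.

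We therefore study the convergence times of the individual tasks. Applying the $\alpha$-fair utility to the realized rates $1/T_i$ amounts to minimizing the power mean of order $\alpha-1$ of these times. Does FairGrad approximately do so? Must one choose $\alpha$ before training? In the model of Section 3, both answers are negative. Our contributions are as follows.

- We propose **PaceGrad**, which has no fairness parameter. For linear losses it is within a factor $e$ of the best non-conflicting sequence of steps for all $\alpha\in[1,\infty]$ and all symmetric norms at once. The factor tends to $e$ for jointly separable linear classification with exponential loss, as steps shrink and targets tighten. Both results follow from one theorem for smooth losses with a difficulty profile.

- We prove that $e$ is the best simultaneous factor for non-conflicting methods. This holds even for linear losses, for methods that know the whole instance, and when only power means are considered.

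- We bound the convergence times of FairGrad in terms of the task difficulties, and find the order of its worst-case ratio on linear losses for every $\alpha$ and every $p>0$. For each $1<\alpha<\infty$, FairGrad misses its own fairness criterion by a factor $\Theta(\log K)$. No $\alpha$ has a bounded ratio for both the total and the maximum convergence time.

- We carry the new rule back to resource allocation. It gives a deterministic $e$-competitive online algorithm for weighted completion time in polytope scheduling with release dates, when job sizes are known on arrival.

## 2. Related Work

**Multi-Task Learning.** Navon et al. (2022) and Ban & Ji (2024) prove subsequential convergence to Pareto stationarity under linear independence of the gradients. Hu et al. (2026) obtain rates of convergence to Pareto stationarity for a broad family of aggregators. Efroni et al. (2025) use reweighting to accelerate convex objectives with a common minimizer. Our guarantees concern the whole vector of per-task convergence times.

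**Fairness in Resource Allocation.** The $\alpha$-fair family is due to Mo & Walrand (2000), and potential delay minimization to Massoulié & Roberts (2002). Completion times under a fixed rate region are studied as polytope scheduling (Im et al., 2018). There, proportional fairness is $4$-competitive for weighted completion time without knowing job sizes (Jäger et al., 2026), improving the bound of $27$ by Jäger et al. (2025). Lindermayr et al. (2025) give a logarithmic bound that covers the maximum completion time, and an offline $(2+\varepsilon)$-approximation for a fixed weighted sum. Thus the cases $\alpha=1$, $p\in\{1,\infty\}$ of our FairGrad upper bounds have known counterparts. The case $\alpha=0$ parallels greedy set cover (Feige et al., 2004; Golovin et al., 2008). Blue et al. (2026) study completion times under dominant resource fairness.

**Doubling and Simultaneous Approximation.** Hall et al. (1997) schedule as much weight as possible before each of a sequence of doubling deadlines. PaceGrad can be read as a fractional form of this idea in which the deadline moves at every step. Doubling also gives constant simultaneous factors for ordering problems (Golovin et al., 2008; Gupta et al., 2025). For online weighted completion time on unrelated machines with known sizes, Bienkowski et al. (2021) obtain ratio $3$ deterministically and $2.443$ with randomization. Our lower bound of $e$ adapts the duality argument for randomized online bidding (Chrobak et al., 2008).

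## 3. Preliminaries

### 3.1 Targets and Convergence Times

There are $K$ differentiable losses, each with a target below its initial value. We shift and rescale them so that $l_i(\theta_0)=1$ and every target is $0$. A monotone transformation, such as a logarithm, may be applied first.

The updates are $\theta_t=\theta_{t-1}-d_t$ for $t\ge1$. Write $g_{t,i}=\nabla l_i(\theta_{t-1})$. As in the FairGrad problem, a step is *non-conflicting* if it lies in
$$D_t=\{d:\ \|d\|\le\epsilon,\ \ g_{t,i}^\top d\ge0\text{ for all }i\in[K]\}.$$
The *rate* of task $i$ is $y_{t,i}=g_{t,i}^\top d_t$. Its *convergence time* is $T_i=\min\{t:l_i(\theta_t)\le0\}$, and the *active set* at step $t$ is $A_t=\{i:T_i\ge t\}$. The losses are *linear* if $l_i(\theta)=1+g_i^\top(\theta-\theta_0)$.

We compare against sequences planned with full knowledge of the losses. A sequence $(\theta'_t)$ is *admissible with times* $T'_1,\dots,T'_K\in\mathbb N$ if
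$$\|\theta'_t-\theta_0\|\le\epsilon t,\qquad l_i(\theta'_t)\le1\ \text{ for all }t,\qquad l_i(\theta'_t)\le0\ \text{ for }t\ge T'_i.$$
For linear losses, every non-conflicting sequence that finishes all tasks is admissible.

### 3.2 $\alpha$-Fairness of Steps and of Outcomes

Let $U_\alpha(y)=y^{1-\alpha}/(1-\alpha)$, with $U_1=\ln$. In this paper, *FairGrad* means the rule
$$d_t\in\arg\max_{d\in D_t}\sum_{i\in A_t}U_\alpha(g_{t,i}^\top d).\tag{1}$$
For $\alpha=\infty$ it maximizes the smallest active rate. This is the ball-constrained problem of Ban & Ji (2024), whose implementation rescales the solution. They do not use targets, so we add the convention that a finished task leaves the objective and keeps its constraint.

Let $M_p(T)=(\frac1K\sum_iT_i^p)^{1/p}$, with $M_0$ the geometric mean and $M_\infty$ the maximum. For $\alpha\ge1$, maximizing $\sum_iU_\alpha(1/T_i)$ is equivalent to minimizing $M_{\alpha-1}(T)$. Hence $M_0$, $M_1$ and $M_\infty$ express proportional, minimum delay and max-min fairness of the outcome.

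Write $x_{(k)}$ for the $k$-th largest entry of $x$. A norm is *symmetric* if it is invariant under permutations and sign changes. We use a standard fact on weak log-majorization (Bhatia, 1997, Chapters II and IV).

**Fact 3.1.** *If positive vectors $x,z$ satisfy $\prod_{j\le k}x_{(j)}\le\prod_{j\le k}z_{(j)}$ for every $k$, then $N(x)\le N(z)$ whenever $N$ is a symmetric norm or a mean $M_p$ with $p\in[0,\infty]$.*

We call each such $N$ a *fairness criterion*.

## 4. PaceGrad: Fair Allocation of Training Time

PaceGrad replaces $U_\alpha$ with a utility that changes over time:
$$d_t\in\arg\max_{d\in D_t}\ \sum_{i\in A_t}\min\Big\{g_{t,i}^\top d,\ \frac1t\Big\}.\tag{2}$$

### 4.1 Analogy

**Pace.** A task is a file of unit size, and $1/t$ is the rate that would transfer it in $t$ steps. If some schedule could have finished a set of files by now, its average allocation serves all of them at this pace. Problem (2) competes with every such set without identifying it.

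**Marginal Utility.** When $\alpha$ is large, a very hard task has a large marginal utility and delays many easy tasks. In (2), every marginal utility is at most one. The cap also prevents a task that is already on pace from drawing resources away from tasks that are behind.

### 4.2 Method

Problem (2) is a second-order cone program. It has a solution in the span of the gradients, so it can be solved from their $K\times K$ Gram matrix. Our results hold for every choice among its maximizers.

> **Algorithm 1: PaceGrad for MTL**
>
> **Input:** $\theta_0$, step radius $\epsilon$, normalized losses. Set $A_1=[K]$.
>
> **For** $t=1,2,\dots$, while $A_t\neq\emptyset$:
> 1. Evaluate $g_{t,1},\dots,g_{t,K}$.
> 2. Find a maximizer $d_t$ of (2), and set $\theta_t=\theta_{t-1}-d_t$.
> 3. Set $A_{t+1}=\{i\in A_t:l_i(\theta_t)>0\}$.

## 5. Applying Pacing to Resource Allocation

In polytope scheduling, job $j$ has a release date, a weight $w_j>0$ and a size $z_j>0$. At each real time, a schedule assigns rates to released jobs from a down-closed polytope $P$. A job completes when its accumulated rate reaches its size. The model includes bandwidth sharing and preemptive scheduling on unrelated machines.

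At time $t>0$, the *pacing rule* chooses $y\in P$, supported on the released and unfinished jobs, to maximize $\sum_jw_j\min\{y_j/z_j,1/t\}$. This is a linear program, and we break ties lexicographically.

**Proposition 5.1.** *Suppose sizes are known on release. Let $C_j$ be the completion times of the pacing rule, and let $C'_j$ be those of any schedule. For every $p>0$,*
$$\sum_jw_jC_j^p\le e^p\sum_jw_j(C'_j)^p.$$

At $p=1$, the factor $e$ is below the deterministic ratios $4$ and $3$ quoted in Section 2. Unlike proportional fairness, the rule uses job sizes, and it relies on preemption.

## 6. Theoretical Analysis

We make two assumptions. The first is standard.

**Assumption 6.1.** Each $l_i$ is $L$-smooth.

The second describes unequal difficulties. It says that the tasks of difficulty at most $\tau$ can be served together at pace $1/\tau$ without harming the others.

**Assumption 6.2** (Difficulty profile). There are positive integers $u_1,\dots,u_K$ with the following property. At every step $t$ of the method, and for every integer $\tau\ge1$, some $d\in D_t$ satisfies $g_{t,i}^\top d\ge1/\tau$ for all $i\in A_t$ with $u_i\le\tau$.

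The method is never told the profile, and our bounds hold for every valid one. In the first two cases below, validity does not depend on the trajectory.

**Proposition 6.3.** *Assumption 6.2 holds in each of the following cases.*

*(a) The losses are linear, and $u=T'$ for any admissible sequence.*

*(b) Task $i$ has a set $Z_i$ of at most $n$ signed examples in the unit ball, $\theta_0=0$, and for some $b>0$,*
$$l_i(\theta)=1+\frac1b\ln\Big(\frac1{|Z_i|}\sum_{z\in Z_i}e^{-z^\top\theta}\Big).$$
*A unit vector $\theta^\star$ satisfies $z^\top\theta^\star\ge\gamma>0$ on all examples. For any admissible sequence, the profile is*
$$u_i=\min\Big\{T'_i+\Big\lceil\frac{\ln n}{\gamma\epsilon}\Big\rceil,\ \Big\lceil\frac b{\gamma\epsilon}\Big\rceil\Big\}.$$

*(c) At every iterate, the Gram matrix of the gradients dominates $\operatorname{diag}(\sigma_1^2,\dots,\sigma_K^2)$ in the semidefinite order, where all $\sigma_i>0$. The profile is $u_i=\lceil\epsilon^{-1}(\sum_{j:\sigma_j\ge\sigma_i}\sigma_j^{-2})^{1/2}\rceil$.*

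In (b), a task finishes when its exponential loss reaches $e^{-b}$. Case (c) is a quantitative form of linear independence and needs no convexity.

### 6.1 Optimality of PaceGrad

**Theorem 6.4.** *Suppose Assumptions 6.1–6.2 hold for PaceGrad, and $\delta:=4L\epsilon^2u_{(1)}\le1$. Then, for every $k\in[K]$,*
$$\prod_{j\le k}T_{(j)}\le e^{(1+\delta)k}\prod_{j\le k}u_{(j)}.$$
*Hence $N(T)\le e^{1+\delta}N(u)$ for every fairness criterion $N$. After task $i$ finishes, its loss stays at most $\delta$ until the algorithm stops.*

*Proof sketch.* At step $t$, the total relative shortfall from pace $1/t$ is at most the number of tasks with $u_i>t$. In logarithmic time, a task can be on pace for a duration of at most $1+\delta$ before it finishes. Integrating in logarithmic time gives the result. Full proofs of all statements are in Appendix A. ∎

In cases (b) and (c), the difficulties scale as $1/\epsilon$, so $\delta=O(\epsilon)$.

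**Corollary 6.5.** *Let $T'$ be the times of any admissible sequence, and let $N$ be any fairness criterion. For linear losses, PaceGrad satisfies $N(T)\le eN(T')$. In the setting of Proposition 6.3(b), with $b\ge1$ and $\epsilon\le\gamma/8$,*
$$N(T)\le e^{1+8\epsilon/\gamma}\Big(1+\frac{1+\ln n}{\gamma b}\Big)N(T').$$

The competing sequence may be tailored to $N$, while PaceGrad is run only once. The constant cannot be improved.

**Theorem 6.6.** *For every $c<e$, there is an instance with linear losses that has the following property. For every non-conflicting sequence, with times $T$, there are $p\in[1,\infty)$ and a non-conflicting sequence with times $T'$ such that $M_p(T)>c\,M_p(T')$.*

*Proof sketch.* We build nested classes of tasks such that class $i$ can be finished in $i$ steps. A duality argument shows that every sequence delays some class by a factor close to $e$. The class sizes make each class dominate one power mean. ∎

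### 6.2 Convergence Times of FairGrad

For $0\le m\le\lfloor\log_2K\rfloor$, let $\bar u_m=u_{(2^m)}$ and
$$\Delta_m=\begin{cases}\bar u_m,&0\le\alpha\le1,\\[2pt] \displaystyle\sum_{i=0}^m2^{(i-m)/\alpha}\,\bar u_m^{1/\alpha}\,\bar u_i^{1-1/\alpha},&1<\alpha<\infty.\end{cases}$$

**Theorem 6.7.** *Suppose Assumptions 6.1–6.2 hold for FairGrad with finite $\alpha$, and $\epsilon\|g_{t,i}\|\le1$ for all $t,i$. Let $H$ be a positive integer with $L\epsilon^2H\le2$, or let $H=\infty$ if $L=0$. For $2^{m+1}-1\le k\le K$,*
$$\min\{T_{(k)},H\}\le48\sum_{r=m}^{\lfloor\log_2K\rfloor}\Delta_r.$$

For $\alpha\le1$, this bound does not depend on how hard the $2^m-1$ hardest tasks are. For $\alpha>1$, their difficulties enter with exponent $1-1/\alpha$. The next theorem shows that this effect is real.

Let $\rho_p(\alpha,K)$ be the supremum of $M_p(T)/M_p(T')$, where $T$ comes from FairGrad. The supremum is over all $K$-task linear instances with $\epsilon\|g_i\|\le1$ and all admissible sequences.

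**Theorem 6.8.** *Fix $0\le\alpha<\infty$ and $0<p<\infty$. As $K\to\infty$,*
$$\rho_p(\alpha,K)=\begin{cases}\Theta(1),&\alpha<p+1,\\ \Theta(\log K),&\alpha=p+1,\\ \Theta\big(K^{(\alpha-1-p)/(\alpha p)}\big),&\alpha>p+1.\end{cases}$$
*Moreover, $\rho_\infty(\alpha,K)=\Theta(\log K)$ and $\rho_p(\infty,K)=\Theta(K^{1/p})$. The constants depend only on $\alpha$ and $p$. The lower bounds for finite $p$ hold with linearly independent gradients.*

*Proof sketch.* The upper bounds follow by summing Theorem 6.7 over difficulty scales. For finite $p$, the lower bounds use gradients that behave like one shared link. For $p=\infty$, we lead FairGrad through logarithmically many directions, although a single direction serves all tasks. ∎

For the total and the maximum time, the worst-case ratios on linear losses are as follows.

| Method | Total time | Maximum time |
|---|---|---|
| FairGrad, $0\le\alpha<2$ | $\Theta(1)$ | $\Theta(\log K)$ |
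| FairGrad, $\alpha=2$ | $\Theta(\log K)$ | $\Theta(\log K)$ |
| FairGrad, $2<\alpha<\infty$ | $\Theta(K^{1-2/\alpha})$ | $\Theta(\log K)$ |
| FairGrad, $\alpha=\infty$ | $\Theta(K)$ | $1$ |
| PaceGrad | $\le e$ | $\le e$ |

## 7. Conclusion

We measured fairness in MTL by the time each task takes to reach its target. On linear losses, optimizing an $\alpha$-fair criterion with $1<\alpha<\infty$ at every step can lose a logarithmic factor in that same criterion over the run. The capped utility $\min\{y,1/t\}$ loses at most a factor $e$ in all these criteria together, which is optimal among non-conflicting methods.

Our analysis uses exact gradients, prescribed targets and a common bound on step length. It does not compare against paths that raise a loss above its initial value, and for general losses it needs a difficulty profile. We have not run experiments. Stochastic gradients and the effect of task difficulty on generalization are not addressed here.

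## Impact Statement

This work is theoretical. Fairness here refers to the division of training time among tasks and implies no guarantee about fairness toward people.

## A. Proofs

Write $\ln^+x=\max\{\ln x,0\}$. Smoothness gives
$$l_i(\theta_t)\le l_i(\theta_{t-1})-y_{t,i}+L\epsilon^2/2.\tag{3}$$
For a horizon $H$, put $\hat T_i=\min\{T_i,H\}$. Since $l_i(\theta_{\hat T_i-1})>0$, summing (3) yields
$$\sum_{t<\hat T_i}y_{t,i}\le1+L\epsilon^2H/2.\tag{4}$$
The last term is read as zero when $L=0$.

### A.1 Convergence of PaceGrad

*Proof of Theorem 6.4.* Take $H=8u_{(1)}$, so the right side of (4) is $1+\delta$. Let $a_{t,i}=\min\{ty_{t,i},1\}\in[0,1]$. Comparing $d_t$ with the direction from Assumption 6.2 for $\tau=t$ gives
$$\sum_{i\in A_t}a_{t,i}\ge|\{i\in A_t:u_i\le t\}|.$$
Therefore
$$\sum_{i\in A_t}(1-a_{t,i})\le|\{i:u_i>t\}|.\tag{5}$$

For real $s\ge1$, define $\beta_i(s)=1-a_{\lfloor s\rfloor,i}$ if $s<\hat T_i$, and $\beta_i(s)=0$ otherwise. The terms in (5) are nonnegative and the $u_i$ are integers, so
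$$\sum_i\beta_i(s)\le|\{i:u_i>s\}|.\tag{6}$$
Fix $x\ge1$. We have $a_{\lfloor s\rfloor,i}/s\le y_{\lfloor s\rfloor,i}$, and all rates are nonnegative. If $\hat T_i>x$, then (4) gives
$$\int_x^\infty\beta_i(s)\frac{ds}s\ \ge\ \ln\frac{\hat T_i}x-\sum_{t<\hat T_i}y_{t,i}\ \ge\ \ln\frac{\hat T_i}{e^{1+\delta}x}.$$
The integral is also nonnegative for every $i$. Integrating (6) against $ds/s$ thus yields
$$\sum_i\ln^+\frac{\hat T_i}{e^{1+\delta}x}\ \le\ \sum_i\ln^+\frac{u_i}x.\tag{7}$$

Choose $x=u_{(k)}$. The right side equals $\sum_{j\le k}\ln(u_{(j)}/x)$, and the left side is at least $\sum_{j\le k}\ln(\hat T_{(j)}/(e^{1+\delta}x))$. This proves the product inequality for $\hat T$.

The case $k=1$ gives $\hat T_{(1)}\le e^2u_{(1)}<H$, so $\hat T=T$. Fact 3.1 gives the bound on $N(T)$. Finally, (3) shows that a finished task's loss rises by at most $L\epsilon^2H/2=\delta$ during the remaining steps. ∎

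*Proof of Proposition 5.1.* We may assume that all $C'_j$ are finite. Let $a_j(t)=\min\{ty_j(t)/z_j,1\}$, which is zero before job $j$ is released.

The average rate vector of the competing schedule on $[0,t]$ lies in $P$. It gives rate at least $z_j/t$ to each job with $C'_j\le t$, and all these jobs have been released. Its restriction to the released and unfinished jobs is feasible for the pacing rule. Hence
$$\sum_{j:C_j>t}w_j(1-a_j(t))\le\sum_{j:C'_j>t}w_j.$$
Also $\int_0^{C_j}a_j(t)\,dt/t\le1$. Integrating as in (7) gives, for every $x>0$,
$$\sum_jw_j\ln^+\frac{C_j}{ex}\le\sum_jw_j\ln^+\frac{C'_j}x.$$
Now integrate over $x$, using $\int_0^\infty p^2x^{p-1}\ln^+(C/x)\,dx=C^p$. ∎

### A.2 Difficulty Profiles

*Proof of Proposition 6.3.* **(a)** Take $d=(\theta_0-\theta'_\tau)/\tau$. Then $\|d\|\le\epsilon$ and $g_i^\top d=(1-l_i(\theta'_\tau))/\tau$. This rate is nonnegative, and it is at least $1/\tau$ when $T'_i\le\tau$.

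**(b)** At every point, $-b\nabla l_i$ is a convex combination of $Z_i$. Put $\tau_0=\lceil\ln n/(\gamma\epsilon)\rceil$ and $\tau_1=\lceil b/(\gamma\epsilon)\rceil$.

If $\tau\ge\tau_1$, then $d=-\epsilon\theta^\star$ gives every task rate at least $\epsilon\gamma/b\ge1/\tau$. If $\tau<\tau_1$ and $\tau\le\tau_0$, then no task has $u_i\le\tau$, and we take $d=0$.

Otherwise, let $\phi=\theta'_{\tau-\tau_0}+\epsilon\tau_0\theta^\star$, so that $\|\phi\|\le\epsilon\tau$. For $z\in Z_i$, the definition of $l_i$ gives $z^\top\theta\ge b(1-l_i(\theta))-\ln n$. Therefore
$$z^\top\phi\ge b\big(1-l_i(\theta'_{\tau-\tau_0})\big).$$
This is nonnegative, and it is at least $b$ when $u_i\le\tau$. Take $d=-\phi/\tau$.

**(c)** Let $G$ be the matrix of gradients and $S=\{j:u_j\le\tau\}$, which we may assume is nonempty. The direction $d=G(G^\top G)^{-1}\mathbf 1_S/\tau$ has rates $\mathbf 1_S/\tau$. If $i\in S$ has the smallest $\sigma_i$, then
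$$\|d\|^2\le\tau^{-2}\sum_{j\in S}\sigma_j^{-2}\le\tau^{-2}\epsilon^2u_i^2\le\epsilon^2.\qquad∎$$

*Proof of Corollary 6.5.* For linear losses, $\delta=0$.

In case (b), the Hessian of $bl_i$ is a covariance matrix of vectors in the unit ball, so we may take $L=1/b$. Since $\gamma\le1\le b$, we have $u_{(1)}\le2b/(\gamma\epsilon)$, and hence $\delta\le8\epsilon/\gamma\le1$. Each $l_i$ is $1/b$-Lipschitz, so $T'_i\ge b/\epsilon$. It follows that
$$\frac{u_i}{T'_i}\le1+\frac{\epsilon\tau_0}b\le1+\frac{1+\ln n}{\gamma b}.$$
Apply Theorem 6.4. ∎

### A.3 Optimality of the Factor $e$

*Proof of Theorem 6.6.* Choose $\rho\ge1$ and $\sigma>1$ with $c<\rho/\sigma$ and $\sigma\rho<e$. Set $\epsilon=1$, and let $J$ be a large integer.

**The instance.** Take a basis $v_1,\dots,v_J$ of $\mathbb R^J$ consisting of unit vectors with pairwise inner products $\sigma^{-2}$. Write each step as $d=\sum_ms_mv_m$. We specify the gradients through their rates:

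- For each $m\in[J]$, one *guard* task has rate $s_m$.
- For each $i\in[J]$, *class* $i$ consists of $n_i$ tasks with rate $\sum_{m\ge i}s_m/m$.

Choose positive integers $p_1,\dots,p_J$ successively so that
$$(3J)^{(1+p_1+\dots+p_{i-1})/p_i}\le\sigma.$$
Set $n_i=(3J)^{p_i+\dots+p_J}$ and $n_{J+1}=1$.

The guards force $s\ge0$ in every non-conflicting step. Since $\|d\|^2\ge\sigma^{-2}(\sum_ms_m)^2$, such a step also has $\sum_ms_m\le\sigma$.

**Some class is late.** Suppose a non-conflicting sequence finishes every class $i$ by time $\rho i$. Then
$$\sum_{t\le\rho i}\sum_{m\ge i}\frac{s_{t,m}}m\ge1\qquad\text{for all }i.$$
Divide by $i$ and sum over $i$:
$$\ln J\le\sum_{t\le\rho J}\sum_ms_{t,m}\cdot\frac1m\sum_{t/\rho\le i\le m}\frac1i.$$
For $a=t/\rho\le m$, the inequality $(\ln x)/x\le1/e$ gives
$$\frac1m\sum_{a\le i\le m}\frac1i\le\frac{\ln(m/a)+1/a}m\le\frac1{ea}+\frac1{a^2}.$$
For $a>m$, the sum is empty. Hence
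$$\ln J\le\frac{\sigma\rho}e\big(1+\ln(\rho J)\big)+2\sigma\rho^2.$$
Because $\sigma\rho<e$, we can fix $J$ so that this is false. Every non-conflicting sequence then finishes some class $i$ after time $\rho i$.

**The comparison.** For this $i$, set $p=p_i$, so that $\|T\|_p^p\ge n_i(\rho i)^p$. The competing sequence takes $i$ steps along $v_i$, then $J$ steps along $v_J$, and then one step along each $v_m$. Classes $1,\dots,i$ finish at time $i$. The remaining tasks number at most $2Jn_{i+1}$ and finish by time $3J$. Since $(3J)^pn_{i+1}=n_i\le n_1$,
$$\|T'\|_p^p\le Jn_1i^p+2Jn_{i+1}(3J)^p\le3Jn_1i^p.$$
Therefore
$$\frac{M_p(T)}{M_p(T')}\ge\rho\,\Big(\frac{3Jn_1}{n_i}\Big)^{-1/p}\ge\frac\rho\sigma>c.\qquad∎$$

### A.4 Upper Bounds for FairGrad

Fix a step and a finite $\alpha$, and omit the index $t$. By Assumption 6.2, some feasible direction has all active rates positive. For $\alpha>0$, the maximizer of (1) then also has positive active rates, since $U_\alpha'(0^+)=\infty$.

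Let $x$ be the rates of any feasible direction. First-order optimality gives
$$\sum_{j\in A}x_jy_j^{-\alpha}\le\Psi:=\sum_{j\in A}y_j^{1-\alpha},\tag{8}$$
with the convention $y^0=1$. For $\alpha\ge1$, we also have
$$\Psi\le\sum_{j\in A}x_j^{1-\alpha}.\tag{9}$$
This is an identity for $\alpha=1$, and for $\alpha>1$ it restates the optimality of $y$.

*Proof of Theorem 6.7.* Let *phase* $m$ consist of the steps $t\le H$ with
$$2^{m+1}-1\le|A_t|<2^{m+2}-1.$$
Consider a step in this phase, and put $n=2^m$ and $Y=\sum_{j\in A}y_j$. At most $n-1$ tasks have difficulty above $\bar u_m$, so at least $n$ active tasks have difficulty at most $\bar u_m$. Apply (8) to the direction of Assumption 6.2 with $\tau=\bar u_m$, and apply Jensen's inequality to $n$ of these tasks. This gives
$$n^{1+\alpha}Y^{-\alpha}\le\bar u_m\Psi.\tag{10}$$

If $\alpha\le1$, concavity and $|A|\le4n$ give $\Psi\le(4n)^\alpha Y^{1-\alpha}$. Thus $Y\ge n/(4\Delta_m)$.

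If $\alpha>1$, put
$$E=\sum_{i\le m}2^{i/\alpha}\bar u_i^{1-1/\alpha},\qquad\lambda_i=2^{i/\alpha}\bar u_i^{1-1/\alpha}/E.$$
Mix the directions for $\tau=\bar u_0,\dots,\bar u_m$ with weights $\lambda_0,\dots,\lambda_m$. Rank all tasks by decreasing difficulty. For $i<m$, an active task with rank in $[2^i,2^{i+1})$ receives rate at least $\lambda_i/\bar u_i$. The other active tasks number at most $4n$ and receive at least $\lambda_m/\bar u_m$. By (9),
$$\Psi\le4\sum_{i\le m}2^i(\bar u_i/\lambda_i)^{\alpha-1}=4E^\alpha.$$
Since $\Delta_m=(\bar u_m/n)^{1/\alpha}E$, inequality (10) again gives $Y\ge n/(4\Delta_m)$.

By (4) and $y_{t,i}\le1$, each task accumulates total rate at most $3$ over the steps $t\le\hat T_i$. At most $4n$ tasks are active during the phase, so the sum of $Y$ over the phase is at most $12n$. The phase therefore has at most $48\Delta_m$ steps.

Finally, $\min\{T_{(k)},H\}$ counts the steps $t\le H$ with $|A_t|\ge k$. For $k\ge2^{m+1}-1$, all of them lie in phases $r\ge m$. ∎

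*Proof of the upper bounds in Theorem 6.8.* Take $u=T'$ by Proposition 6.3(a), and take $H=\infty$.

For finite $\alpha$, we have $\Delta_m=O(u_{(1)})$, which proves $\rho_\infty(\alpha,K)=O(\log K)$. For $\alpha=\infty$, every active rate is at least $1/u_{(1)}$. Hence $T_{(1)}\le u_{(1)}\le K^{1/p}M_p(u)$.

Now let $\alpha$ and $p$ be finite. Put $q=\min\{p,1\}$, so that $\|\cdot\|_p^q$ is subadditive. Define
$$o_m=2^{m/p}\bar u_m,\qquad S_m=2^{m/p}\Delta_m,$$
and extend both sequences by zero. Monotonicity of $u_{(k)}$ gives $\|o\|_p^p\le2\|u\|_p^p$. At most $2^{m+1}$ ranks lie in $[2^{m+1}-1,2^{m+2}-1)$, so Theorem 6.7 and subadditivity give
$$\|T\|_p^p\le2\cdot48^p\sum_{m\ge0}\Big(\sum_{r\ge0}2^{-r/p}S_{m+r}\Big)^p=O(\|S\|_p^p).$$
If $\alpha\le1$, then $S=o$ and we are done.

For $\alpha>1$, let $\kappa=(\alpha-1-p)/(\alpha p)$ and $J=1+\lfloor\log_2K\rfloor$. Substitution gives
$$S_m=\sum_{r=0}^{J-1}2^{\kappa r}\,o_m^{1/\alpha}\,o_{m-r}^{1-1/\alpha}.$$
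By Hölder's inequality, each sequence $(o_m^{1/\alpha}o_{m-r}^{1-1/\alpha})_m$ has $\|\cdot\|_p$ at most $\|o\|_p$. Hence
$$\|S\|_p^q\le\|o\|_p^q\sum_{r<J}2^{\kappa rq}.$$
This gives ratio $O(1)$ if $\kappa<0$ and $O(K^\kappa)$ if $\kappa>0$.

If $\kappa=0$, then $1-1/\alpha=p/\alpha$. Put $Z=\sum_io_i^{p/\alpha}$, so that $S_m\le o_m^{1/\alpha}Z$. Concavity gives $Z\le(J\|o\|_p)^{p/\alpha}$. Therefore
$$\|S\|_p\le Z^{1+1/p}\le J\|o\|_p.\qquad∎$$

### A.5 Lower Bounds for FairGrad

Set $\epsilon=1$ throughout. The bound $\rho_p\ge1$ follows by comparing FairGrad with itself.

*Proof of the lower bounds in Theorem 6.8 for finite $p$.* Given positive integers $c_1\ge\dots\ge c_K$, let
$$Q=I+\mathbf 1\mathbf 1^\top,\qquad g_j=Q^{-1/2}e_j/c_j,$$
where $e_j$ is the $j$-th coordinate vector of $\mathbb R^K$. These gradients are linearly independent and have norm at most one. In the coordinates $s=Q^{-1/2}d$, the rates are $y_j=s_j/c_j$, and the feasible set is
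$$s\ge0,\qquad\Big(\sum_js_j\Big)^2+\sum_js_j^2\le1.$$
The competing sequence uses $s=e_j/2$ for $2c_j$ steps, in the order $j=K,\dots,1$. Its times are $T'_j=2\sum_{i\ge j}c_i$.

Let $1<\alpha<\infty$. The optimality conditions for (1) give a multiplier $\nu>0$ such that
$$\frac{y_j^{-\alpha}}{c_j}=\nu\Big(s_j+\sum_is_i\Big)\qquad\text{for all active }j.$$
The numbers $c_jy_j^\alpha$ of active tasks are thus within a factor $2$ of one another. If $c_j\ge2c_m$, then $y_j\le y_m$ whenever both tasks are active. By induction, $j$ is active as long as $m$ is. At each such step,
$$1\ge\sum_jc_jy_j\ge\tfrac12\,y_m\,c_m^{1/\alpha}\sum_{j:c_j\ge2c_m}c_j^{1-1/\alpha}.$$
Consequently,
$$T_m\ge\tfrac12\,c_m^{1/\alpha}\sum_{j:c_j\ge2c_m}c_j^{1-1/\alpha}.\tag{11}$$

**Case $p+1<\alpha<\infty$.** Take $c_1=\lceil K^{1+1/p}\rceil$ and $c_j=1$ for $j\ge2$. Then $\|T'\|_p=O(c_1)$, while (11) gives $\|T\|_p=\Omega(K^{1/p}c_1^{1-1/\alpha})$. The ratio is $\Omega(K^{(\alpha-1-p)/(\alpha p)})$.

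**Case $\alpha=\infty$.** Use the same instance. All active rates are equal, since otherwise one could lower a larger rate and then scale up the whole step. Hence $T_j\ge c_1$ for every $j$, and the ratio is $\Omega(K^{1/p})$.

**Case $\alpha=p+1$.** Take $c_j=\lceil(K/j)^{1+1/p}\rceil$. Then $T'_j=O(K^{1+1/p}j^{-1/p})$, so
$$\|T'\|_p=O\big(K^{1+1/p}(\log K)^{1/p}\big).$$
We have $c_j\ge2c_m$ for $j\le m/4$, and $c_j^{1-1/\alpha}\ge K/j$. For $m\ge4$, inequality (11) gives $T_m\ge\frac12K^{1+1/p}m^{-1/p}\ln(m/4)$. Therefore
$$\|T\|_p=\Omega\big(K^{1+1/p}(\log K)^{1+1/p}\big),$$
and the ratio is $\Omega(\log K)$. ∎

*Proof of the lower bound in Theorem 6.8 for $p=\infty$.* Fix a finite $\alpha\ge0$. Put $B=\lceil4^{\alpha+1}\rceil$ and $b=4^{-\alpha}B\ge4$. Let $J=\Theta(\log K)$ be the largest integer with $J+\sum_{i=1}^JB^i\le K$. Let $R$ be a large integer. In the rest of the proof, asymptotic notation refers to $R\to\infty$ with $K$ and $\alpha$ fixed.

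**The instance.** Take a basis $v_0,\dots,v_J$ of $\mathbb R^{J+1}$ consisting of unit vectors with pairwise inner products $1/2$. For $i\in[J]$, class $i$ has $B^i$ tasks with the gradient $g_i$ defined by
$$g_i^\top v_0=\frac1{4R},\qquad g_i^\top v_m=\begin{cases}4^{i-m}/R,&m\ge i,\\0,&1\le m<i.\end{cases}$$
For $m\in[J]$, define
$$Z_m=\sum_{i=1}^mb^i4^{i-m},\qquad f_m=\frac R{Z_m}\sum_{i=1}^mb^ig_i.$$
The vector $f_m$ does not depend on $R$, and $f_m^\top v_m=1$. Since $Z_{m+1}\ge bZ_m$ and $Z_m\ge b^m$, its other inner products satisfy:

- $f_m^\top v_r=4^{m-r}\le1/4$ for $r>m$;
- $f_m^\top v_r=Z_r/Z_m\le1/4$ for $1\le r<m$;
- $f_m^\top v_0=\sum_{i=1}^mb^i/(4Z_m)\le1/3$.

For each $m\in[J]$, add a guard task with gradient $h_m=(v_m-f_m)/\|v_m-f_m\|$. Duplicate guards until there are $K$ tasks. Then $h_m^\top v_m=0$, and $h_m^\top v_r>0$ for $r\ne m$. In particular, every $v_r$ is feasible.

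For large $R$, all gradients have norm at most one, and repeating $v_0$ finishes every task within $4R$ steps.

**The guards finish in $o(R)$ steps.** Let $\gamma=\min_mh_m^\top v_0>0$. At a step with an active guard, let $y_*$ be the largest rate of an active guard. Inequality (8) for the direction $v_0$ gives $\gamma y_*^{-\alpha}\le\Psi$.

If $\alpha\ge1$, then (9) gives $\Psi=O(R^{\alpha-1})$, so $y_*=\Omega(R^{-1+1/\alpha})$. If $\alpha<1$, let $\bar y$ be the largest active rate. Then $\Psi\le K\bar y^{1-\alpha}$, so $\bar y\ge\gamma/K$. The class rates are $O(1/R)$, and hence $y_*=\bar y\ge\gamma/K$ for large $R$.

A guard accumulates total rate at most $2$ while it is active. In both cases, all guards therefore finish within $o(R)$ steps. For large $R$, each class loss has decreased by at most $1/8$ at that time.

**The classes finish one at a time.** Suppose the active tasks are exactly classes $1,\dots,m$. At $v_m$, the gradient of the objective in (1) is a positive multiple of $f_m$. Every feasible $d$ satisfies $h_m^\top d\ge0$, and so
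$$f_m^\top d\le v_m^\top d\le1,$$
with equality throughout only for $d=v_m$. By concavity, FairGrad chooses $v_m$.

After the guards finish, and as long as class $m$ is active, each lower class thus receives at most one quarter of the rate of class $m$. Class $m$ accumulates at most $1+1/R\le3/2$ over this period. When it finishes, every lower class has decreased by at most $1/8+3/8=1/2$.

By downward induction on $m$, the active set passes through classes $1,\dots,m$ for each $m=J,\dots,1$. It stays there for at least $R/2$ steps, because class $m$ then has rate $1/R$. Hence $T_{(1)}\ge JR/2$, and
$$\rho_\infty(\alpha,K)\ge J/8.$$
Since $J$ has order $\log K$, this completes the proof. ∎
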